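# Exponential Gains from Diverse Quantization of Prior Probabilities in Collaborative Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a team of $N$ agents gains from diverse $K$-level quantization of prior probabilities. Rhim, Varshney, and Goyal showed that a team minimizing its perceived common risk can match identical quantization with $N(K-1)+1$ levels. In the same model, quantizers with disconnected cells are shown to match $(1-o(1))K^N$ levels as $K\to\infty$, which is best possible. If the agents have equal weights and must report valid probabilities, the number of levels matched has exact order $N^{3/2}\lfloor K^2/4\rfloor^{N/2}$, uniformly in $N$ and $K$, when the prior density and the curvature of the Bayes risk are bounded above and below. The exact exponent in $N$ is also found for priors supported on any subinterval. Corresponding results are given for maximum Bayes risk error.

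## I. Introduction

Suppose that $N$ agents must jointly decide between hypotheses $h_0$ and $h_1$. Each agent votes after making a noisy observation, and an $L$-out-of-$N$ rule fuses the votes. The prior probability $p$ of $h_0$ varies from object to object, and Agent $i$ retains only a version $q_i(p)$ that takes at most $K$ values. The agents exchange these values and adopt the decision rule that minimizes a weighted sum of their perceived Bayes risks. The expected excess risk is called the mean Bayes risk error (MBRE).

This model is due to Rhim, Varshney, and Goyal [1]. Their main theorem [1, Thm. 6] says that $N$ diverse $K$-level quantizers can do as well as the best common quantizer with $N(K-1)+1$ levels. That count cannot be exceeded when all cells are intervals, since the team then has only $N(K-1)$ cell boundaries. However, interval cells are adopted in [1] for convenience, and the model does not require them.

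In this paper, we optimize over all quantizers, leaving the communication and the pooling of risks unchanged. We measure a team by the largest number of levels of identical quantization that it can match. There are three main results.

1. When representation points are unconstrained, as in the proof in [1], the team matches $(1-o(1))K^N$ levels as $K\to\infty$, and it never matches more than $K^N$ (Theorem 4).
2. When the weights are equal and the representation points are probabilities, the answer has order $N^{3/2}\lfloor K^2/4\rfloor^{N/2}$ under two-sided bounds on the model (Theorem 6).
3. In the latter setting, if the prior is confined to $[\alpha,\beta]$, the exponent in $N$ is given by an explicit formula (Theorem 7).

Quantization of priors was introduced by Varshney and Varshney [2], who also treated a minimax criterion [3]. Later accounts of the team problem are [4], [5], and we know of no improvement on $N(K-1)+1$. The high-resolution formula for one quantizer goes back to Panter and Dite [6]. It appears for Bayes risk error in [2] and is proven for smooth Bregman divergences in [7].

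Disconnected cells are known to give large gains under joint decoding [8], including exponential gains [9]. Here the decoder is only a weighted average, so the team has a direct-sum codebook in the sense of [10]. Base-$K$ digits give such a codebook $K^N$ equally spaced points. The difficulties are to realize a nonuniform point density without loss, and to work with equal weights and bounded reports. The proof of Theorem 7 adapts a covering argument of Erdős and Rényi [11]; see [12] for related results on random subset sums.

Section II states the model, and Section III proves the results on MBRE. Examples are given in Section IV. Section V treats maximum Bayes risk error, and Section VI concludes.

## II. Distributed Detection and Data Fusion Model

Let $c_{10}$ and $c_{01}$ be the costs of a false alarm and a missed detection. As in [1], the agents use a common local rule. It produces global error probabilities $(P_E^{\rm I},P_E^{\rm II})$, which we take to range over a compact set. The Bayes risk
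$$R(p)=\min\{p\,c_{10}P_E^{\rm I}+(1-p)c_{01}P_E^{\rm II}\}$$
is concave. The prior $p$ is drawn from a density $f\le f_+<\infty$.

We assume throughout that $R'$ exists and is absolutely continuous on $[0,1]$, and we call $\kappa=-R''$ the *curvature*. We also assume that $f$ and $\kappa$ are continuous outside a finite set and that $\int f\kappa>0$. All slopes of $R$ lie in $[-c_{01},c_{10}]$, so $\int_0^1\kappa\le c_{10}+c_{01}$.

The risk of the rule designed for a prior $a$ is the tangent to $R$ at $a$; ties at $a\in\{0,1\}$ are broken so that this remains true. The Bayes risk error is therefore
$$d(p,a)=R(a)+R'(a)(p-a)-R(p)=\int_{\min(p,a)}^{\max(p,a)}|p-t|\,\kappa(t)\,dt. \tag{1}$$

Let $u_1,\dots,u_N$ be positive weights with sum one. Risk is affine in the prior, so minimizing the perceived common risk means designing the rule for the pooled value $\sum_i u_iq_i(p)$ [1, Thm. 5]. We require this value to lie in $[0,1]$.

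Let $A_i$ be the codebook of Agent $i$, with $|A_i|\le K$ and $K\ge2$. Pooled values belong to
$$S=(u_1A_1+\dots+u_NA_N)\cap[0,1].$$
Conversely, every measurable map $s:[0,1]\to S$ can be realized. Fix one decomposition of each point of $S$, and let $q_i(p)$ be the $i$th entry in the decomposition of $s(p)$. Thus the least MBRE for given codebooks is
$$D(S)=\int_0^1\min_{s\in S}d(p,s)\,f(p)\,dp. \tag{2}$$

The best identical $M$-level quantizers attain $D_{\rm id}(M)=\min_{|S|\le M}D(S)$. We say that a design *matches $M$ levels* if its MBRE is at most $D_{\rm id}(M)$, and we define:

- $M_{\rm real}(N,K)$, the largest $M$ matched with $A_i\subset\mathbb R$, which does not depend on the weights;
- $M_{\rm prob}(N,K)$, the largest $M$ matched with $A_i\subset[0,1]$ and $u_i=1/N$.

In this notation, [1, Thm. 6] reads $M_{\rm real}\ge N(K-1)+1$.

## III. Quantization of Prior Probabilities

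### A. Identical Quantizers

We first record standard estimates in the form needed later. For an interval $J$, let $D_J(S)$ be the part of (2) contributed by $J$.

**Theorem 1.** Let $S\subset[0,1]$ be finite and nonempty.

(a) If $J$ contains at most $n$ points of $S$, then
$$D_J(S)\ge\frac{(\inf_J f)(\inf_J\kappa)|J|^3}{24(n+1)^2},\qquad \sup_{p\in J}\min_{s\in S}d(p,s)\ge\frac{(\inf_J\kappa)|J|^2}{8(n+1)^2}.$$

(b) If each point of $J$ is within $\delta$ of $S\cap J$, then $D_J(S)\le\frac12f_+\delta^2\int_J\kappa$.

*Proof.* (a) The points of $S$ cut $J$ into at most $n+1$ pieces. On each piece, (1) bounds $\min_sd(p,s)$ below by $\frac12\inf_J\kappa$ times the squared distance to the nearer end. On a piece of length $\ell$, this squared distance has integral $\ell^3/12$ and maximum $\ell^2/4$. Convexity gives the first bound, and the longest piece gives the second.

(b) Map $p\in J$ to its nearest point $s(p)\in S\cap J$, insert (1), and exchange the integrals. For almost every $t$, the values $p$ for which $t$ separates $p$ from $s(p)$ lie on one side of $t$ and within $\delta$ of it. The inner integral of $|p-t|$ is therefore at most $\delta^2/2$. ∎

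Put $\Gamma=\frac1{24}\big(\int_0^1(f\kappa)^{1/3}\big)^3$.

**Theorem 2** (cf. [2], [6], [7]). $\liminf_{M\to\infty}M^2D_{\rm id}(M)\ge\Gamma$.

*Proof.* Take disjoint closed intervals $J_1,\dots,J_k$ on which $f$ and $\kappa$ are continuous, and let $w_j=(\min_{J_j}f)(\min_{J_j}\kappa)$. Theorem 1(a) and Hölder's inequality give
$$D_{\rm id}(M)\ge\frac{\big(\sum_jw_j^{1/3}|J_j|\big)^3}{24(M+k)^2}.$$
The sum can be made arbitrarily close to $\int(f\kappa)^{1/3}$. ∎

### B. Diverse Quantizers with Real Representation Points

Although a sum of codebooks has only $N(K-1)+1$ free parameters, it can follow any prescribed point density with almost all of its $K^N$ points. The construction uses two scales with steps $m+1$ and $m$, as in a vernier. A *gap* of a finite set is an interval between consecutive points.

**Theorem 3.** Let $\lambda$ be a positive continuous probability density on $[0,1]$, and let $N\ge2$. For large $K$ there are sets $X_1,\dots,X_N\subset[0,1]$ with the following properties. Each has at most $K$ points and contains $0$. Their maxima are positive and sum to one. Every gap $[s,s']$ of $X_1+\dots+X_N$ satisfies
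$$s'-s\le\frac{1+o(1)}{K^N\lambda(s)} \tag{3}$$
as $K\to\infty$, uniformly over the gaps.

*Proof.* Set
$$n=K^{N-1},\quad m=n-\lceil nK^{-1/4}\rceil,\quad B=n\lceil K^{1/2}\rceil,\quad k=\lceil K^{3/4}\rceil,$$
and let $K'=K-2k-3$ and $Z=(m+1)B+mn$. Then $Z\sim nB$.

Let $\Lambda$ be the distribution function of $\lambda$, and put $b_j=\lfloor B\Lambda^{-1}(j/K')\rfloor$ for $0\le j\le K'$. Since $B/K\to\infty$ and $\lambda$ is uniformly continuous,
$$b_{j+1}-b_j=\frac{(1+o(1))B}{K\lambda(b_j/B)} \tag{4}$$
uniformly in $j$. The largest of these differences is $\Delta=O(nK^{-1/2})$. Hence $2\Delta+m+2\le n$ for large $K$.

With $C=\{0,m/k,2m/k,\dots,m\}$, define the sets by
$$ZX_1=\{(m+1)b_j:0\le j\le K'\}\cup C\cup\big((m+1)B+C\big),$$
$$ZX_i=mK^{i-2}\{0,\dots,K-1\},\qquad 2\le i\le N.$$
Each set has at most $K$ points, and $Z(X_2+\dots+X_N)=m\{0,\dots,n-1\}$. The maxima sum to $[(m+1)B+m+m(n-1)]/Z=1$. Write $S=\sum_iX_i$.

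The two copies of $C$ place grids of step $m/k$ in $ZS$ on $[0,mn]$ and on $[(m+1)B,Z]$. Since $m/(kZ)=o(K^{-N})$, (3) holds in these two ranges.

Now let $z\in[mn,(m+1)B]$, and put
$$r=\left\lceil\frac{z+\Delta}{m+1}\right\rceil,\qquad y=z-mr.$$
Then $r-y=(m+1)r-z$ lies in $[\Delta,n-1-\Delta]$. The identity $z=(m+1)y+m(r-y)$ shows that $0\le y\le B$, so $b_j\le y\le b_{j+1}$ for some $j$. For both $b\in\{b_j,b_{j+1}\}$, the integer $r-b$ lies in $[0,n-1]$. Therefore
$$mr+b=(m+1)b+m(r-b)\in ZS.$$
These two points enclose $z$ and are $b_{j+1}-b_j$ apart. The same identity for $z$ gives $b_j/B=z/Z+o(1)$. Taking $z/Z$ to be the midpoint of a gap and dividing (4) by $Z$ proves (3). ∎

**Theorem 4.** We always have $M_{\rm real}(N,K)\le K^N$. For every $N\ge2$ and every model of Section II,
$$\lim_{K\to\infty}\frac{M_{\rm real}(N,K)}{K^N}=1.$$
The same performance is attainable with representation points in $[0,1]$ if the designer may choose the weights.

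*Proof.* The minimum defining $D_{\rm id}(M)$ is attained by compactness, and it is positive by Theorem 1(a). Adding a point of the support of $f$ at which the error is positive lowers the MBRE. Hence $D_{\rm id}$ is strictly decreasing, and $|S|\le K^N$ gives the upper bound.

For achievability, take the sets of Theorem 3 and let $A_i=X_i/u_i$. The choice $u_i=\max X_i$ gives $A_i\subset[0,1]$.

Let $U_\eta$ be the open $\eta$-neighborhood of the finite set consisting of $0$, $1$, and the discontinuities of $f$ and $\kappa$. By (3) and Theorem 1(b), the gaps meeting $U_\eta$ contribute at most $O(K^{-2N})\int_{U_{2\eta}}\kappa$ for large $K$. The implied constant does not depend on $\eta$. By uniform continuity, any other gap $[s,s']$ contributes at most $(f(s)\kappa(s)+o(1))(s'-s)^3/24$. Letting $K\to\infty$ and then $\eta\to0$ gives
$$\limsup_{K\to\infty}K^{2N}D(S)\le\frac1{24}\int_0^1\frac{f\kappa}{\lambda^2}.$$

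Choose $\lambda$ proportional to continuous functions, bounded below by $\varepsilon$, that tend to $(f\kappa)^{1/3}+\varepsilon$ in $L^1$ and almost everywhere. By dominated convergence, followed by $\varepsilon\to0$, the right side can be made smaller than any number above $\Gamma$. Theorem 2 then shows that, for any $c<1$, the team matches $\lfloor cK^N\rfloor$ levels once $K$ is large. ∎

How large $K$ must be depends on the ensemble, and this is unavoidable. Let $M=N(K-1)+2$. The $M$-tuples contained in a sum of codebooks form a finite union of proper subspaces of $\mathbb R^M$. If $\kappa>0$ and $f$ is concentrated closely enough around the entries of a tuple outside this closed set, then $M$ levels cannot be matched.

### C. Diverse Quantizers with Probabilities as Representation Points

We now take equal weights, as in the examples of [1], and require each report to be a probability. It is convenient to work with $T=A_1+\dots+A_N=NS\subset[0,N]$.

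Let $k_-=\lfloor K/2\rfloor$, $k_+=\lceil K/2\rceil$, and $Q=k_-k_+=\lfloor K^2/4\rfloor$. Define
$$G_N=(K-1)k_-^{N-1}\quad(N\le3),\qquad G_N=QG_{N-2}\quad(N\ge4).$$
For even $K$, this is $G_N=(K-1)(K/2)^{N-1}$. For every $K$, checking $N=1,2,3$ shows that $G_N\ge Q^{N/2}/\sqrt2$.

**Theorem 5.** Let $N\ge1$, and consider codebooks in $[0,1]$ with at most $K$ points each.

(a) For some codebooks, $T$ contains every multiple of $1/G_N$ in $[0,N]$.

(b) For some codebooks, every $x\in[0,N]$ satisfies
$$\operatorname{dist}(x,T)\le2^{-\lfloor\min(x,N-x)/2\rfloor}/G_N.$$

(c) For all codebooks, one of the intervals $[0,\frac12)$ and $(N-\frac12,N]$ contains at most $Q^{N/2}$ points of $T$.

*Proof.* (a) Write $[a,b]_t=[a,b]\cap t\mathbb Z$, where $a$, $b$, and $1/t$ are integers. If $U=(t/k)\{0,\dots,k-1\}$, then rounding down or up to a multiple of $t$ shows that
$$[a,b]_t+U\supset[a,b]_{t/k},\qquad[a,b]_t-U\supset[a,b]_{t/k}. \tag{5}$$

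Give Agent 1 the codebook $[0,1]_{1/(K-1)}$. This settles $N=1$, so let $N\ge2$. At each later stage, let $t$ denote the current step.

Give Agent 2, and also Agent 3 if $N$ is odd, the codebook $U\cup(1-U)$ with $k=k_-$. By (5), such an agent turns $[0,n]_t$ into $[0,n+1]_{t/k_-}$.

Add the remaining agents in pairs. For a pair, let
$$t'=t/Q,\qquad U=t'\{0,\dots,k_--1\},\qquad V=k_-t'\{0,\dots,k_+-1\},$$
so that $U+V=t'\{0,\dots,Q-1\}$. The two codebooks are
$$U\cup(1-V)\qquad\text{and}\qquad V\cup(1-\eta-U).$$
For $0\le\eta\le t'$, both lie in $[0,1]$ and have at most $K$ points. Call the pair *low* when it uses $U$ and $V$, and *high* when it uses the other two parts.

Take $\eta=0$. By (5), a low pair turns $[a,b]_t$ into $[a,b]_{t'}$, and a high pair turns it into $[a+2,b+2]_{t'}$. Since $b-a\ge2$, a pair free to be either yields $[a,b+2]_{t'}$. Induction proves (a).

(b) Use $\eta=2^{-j}/G_N$ in the $j$th pair. Let $r=\lfloor\min(x,N-x)/2\rfloor$. Then $r\le\lfloor N/4\rfloor$, which is at most the number of pairs.

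Suppose that the states of the first $r$ pairs are prescribed, with $k$ of them high. The induction above shows that the unperturbed sums still include $[2k,N-2r+2k]_{1/G_N}$, and hence $[2r,N-2r]_{1/G_N}$.

The latter grid has a point $z=x+\theta/G_N$ with $0\le\theta<1$. For $j\le r$, make pair $j$ high exactly when the $j$th binary digit of $\theta$ is one. Take an unperturbed representation of $z$ with these states. After perturbation its value is $z-(\theta_r+\xi)/G_N$, where $\theta_r$ is the $r$-digit truncation of $\theta$ and $0\le\xi\le2^{-r}$. Since $0\le\theta-\theta_r\le2^{-r}$, this value is within $2^{-r}/G_N$ of $x$.

(c) Let $A_i$ have $l_i$ points below $\frac12$ and $l_i'$ points above $\frac12$. A sum below $\frac12$ uses only points of the first kind. A sum above $N-\frac12$ uses only points of the second kind. The product of the two counts is thus at most $\prod_il_il_i'\le Q^N$. ∎

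Part (c) shows that resolution is limited near an end of the range. Part (b) confines most of the squared error to the ends, which makes the two bounds agree.

**Theorem 6.** For every model of Section II, the design of Theorem 5(a) has
$$D\le\frac{f_+(c_{10}+c_{01})}{8N^2G_N^2}. \tag{6}$$
Suppose further that $0<f_-\le f\le f_+$ and $0<\kappa_-\le\kappa\le\kappa_+$ on $[0,1]$, and put $\gamma=f_+\kappa_+/(f_-\kappa_-)$. Then, for all $N\ge1$ and $K\ge2$,
$$\left\lfloor\frac{N^{3/2}Q^{N/2}}{12\sqrt\gamma}\right\rfloor\le M_{\rm prob}(N,K)\le6\sqrt\gamma\,N^{3/2}Q^{N/2}. \tag{7}$$

*Proof.* Inequality (6) is Theorem 1(b) with $\delta=1/(2NG_N)$.

Under the further assumptions, $d(p,a)/(p-a)^2$ lies between $\kappa_-/2$ and $\kappa_+/2$. The least mean squared error of $M$ points for the uniform density is $1/(12M^2)$. Hence
$$\frac{f_-\kappa_-}{24M^2}\le D_{\rm id}(M)\le\frac{f_+\kappa_+}{24M^2}.$$

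The design of Theorem 5(b) satisfies
$$\int_0^N\operatorname{dist}(x,T)^2\,dx\le\frac4{G_N^2}\sum_{r\ge0}4^{-r}\le\frac{32}{3Q^N}.$$
Rescaling gives $D\le16f_+\kappa_+/(3N^3Q^N)$. So it matches $M$ levels whenever $M^2\le N^3Q^N/(128\gamma)$.

For any design, apply Theorem 1(a) to the interval of length $1/(2N)$ supplied by Theorem 5(c). Since $Q^{N/2}+1\le2Q^{N/2}$, we obtain $D\ge f_-\kappa_-/(768N^3Q^N)$. Matching $M$ levels therefore requires $M^2\le32\gamma N^3Q^N$. ∎

For fixed $N$, (6) and Theorem 2 give $M_{\rm prob}=\Theta(K^N)$ in every model, without the two-sided bounds. For $K=2$, (7) raises the growth in $N$ from linear to order $N^{3/2}$.

### D. Priors Supported on a Subinterval

The obstruction in Theorem 5(c) comes from priors near $0$ and $1$. A narrower ensemble allows faster growth, which we now determine.

For integers $0\le j\le K$, let $\phi_j(\theta)=\log(K-j+je^\theta)$. Define $\phi_\rho$ for real $\rho\in[0,K]$ by linear interpolation. It is concave in $\rho$ and convex in $\theta$. Put
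$$\Psi(\rho,x)=\inf_{\theta\in\mathbb R}\{\phi_\rho(\theta)-\theta x\},\qquad \mathcal E_K(\alpha,\beta)=\max_{0\le\rho\le K}\min\{\Psi(\rho,\alpha),\Psi(\rho,\beta)\}.$$
The function $\Psi$ is concave in each argument. It is also upper semicontinuous, so the maximum exists. Taking $\rho=1$ shows that $\mathcal E_K\ge0$.

Since $\Psi(K-\rho,1-x)=\Psi(\rho,x)$, the choice $\rho=K/2$ is optimal when $\beta=1-\alpha$. In particular,
$$\mathcal E_K(0,1)=\tfrac12\log Q,$$
and, for even $K$,
$$\mathcal E_K(\alpha,1-\alpha)=\log\tfrac K2-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).$$

The curvature generally changes with the size of the team, so we now write it as $\kappa_N$.

**Theorem 7.** Fix $K\ge2$ and $0\le\alpha<\beta\le1$. Let $f$ be positive and continuous on $(\alpha,\beta)$ and zero outside $[\alpha,\beta]$. Put $c_N=\int_\alpha^\beta\kappa_N$, and suppose that
$$\inf_J\kappa_N\ge c_Ne^{-o(N)}\quad\text{for each closed interval }J\subset(\alpha,\beta). \tag{8}$$
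Then
$$\lim_{N\to\infty}\frac1N\log M_{\rm prob}(N,K)=\mathcal E_K(\alpha,\beta).$$

*Proof.* Write $\mathcal E=\mathcal E_K(\alpha,\beta)$. By Theorem 1 and (8), $D_{\rm id}(M)=c_NM^{-2}e^{o(N)}$ uniformly in $M$. It therefore suffices to show that the least MBRE of the team is $c_Ne^{-2N\mathcal E+o(N)}$.

*Converse.* List $A_i$ as $a_{i1},\dots,a_{iK}$, with repetitions if needed, and let $\rho_N=N^{-1}\sum_{i,k}a_{ik}$. The function $\log\sum_ke^{\theta a_{ik}}$ is convex in the points. Replacing each point by a Bernoulli variable with the same mean can only increase its expectation. Concavity of $\phi_\rho$ in $\rho$ then gives
$$\sum_i\log\sum_ke^{\theta a_{ik}}\le N\phi_{\rho_N}(\theta). \tag{9}$$

Given any sequence of designs, consider a subsequence on which $\rho_N\to\rho$. Fix $\varepsilon>0$. By the definition of $\mathcal E$, we have $\phi_\rho(\theta)-\theta x<\mathcal E+\varepsilon$ for some $\theta$ and some $x\in\{\alpha,\beta\}$. The inequality persists when $x$ is moved slightly into $(\alpha,\beta)$.

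By (9), the number of tuples with sum in $[Nx,Nx+1]$ is at most
$$\exp\{|\theta|+N(\phi_{\rho_N}(\theta)-\theta x)\}\le e^{N(\mathcal E+\varepsilon)}$$
for large $N$. Theorem 1(a) on $[x,x+1/N]$ gives $D\ge c_Ne^{-2N(\mathcal E+\varepsilon)-o(N)}$. Every subsequence has a further subsequence of this kind, so the converse follows.

*Achievability.* We may assume $\mathcal E>0$. The case $[\alpha,\beta]=[0,1]$ follows from Theorems 5(a) and 1(b). Otherwise, reflection allows us to assume $\beta<1$.

Let $\rho$ attain the maximum in $\mathcal E$. By concavity, $\Psi(\rho,x)\ge\mathcal E$ on $[\alpha,\beta]$. Fix a small $\varepsilon>0$. Put $\alpha'=\alpha$ if $\alpha>0$, and $\alpha'=\varepsilon/2$ if $\alpha=0$. Let $\eta$ be the reciprocal of a positive integer, with
$$5\eta<\varepsilon\min\{\alpha',1-\beta\}. \tag{10}$$
Fix a finite set $\mathcal X\subset[\alpha,\beta]$ that comes within $\eta$ of every point of $[\alpha,\beta]$.

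Call $n=\lfloor(1-\varepsilon)N\rfloor$ of the agents *main agents*. Main agent $i$ has $j_i$ high labels and $K-j_i$ low labels, where $j_i\in\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$ and $\sum_ij_i=n\rho+O(1)$.

*Step 1: counting tuples.* For $x\in\mathcal X$, let $\Omega_x$ be the set of label tuples whose number of high labels is within $2\eta n$ of $nx$. We claim that
$$|\Omega_x|\ge e^{n\mathcal E-o(n)}. \tag{11}$$

The function $\phi_\rho(\theta)-\theta x$ is bounded below, so $\phi_\rho(\theta)-\theta x+\eta|\theta|$ has a minimizer. At that point, $|\phi_\rho'(\theta)-x|\le\eta$ and $\theta\phi_\rho'(\theta)\le\theta x$.

Draw the labels independently, giving weight $e^\theta$ to each high label and weight $1$ to each low label. By Chebyshev's inequality, the number of high labels is within $n^{2/3}$ of $n\phi_\rho'(\theta)$ with probability tending to one. Each such tuple belongs to $\Omega_x$ and has probability
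$$\exp\{-n(\phi_\rho(\theta)-\theta\phi_\rho'(\theta))+o(n)\}\le e^{-n\mathcal E+o(n)}.$$
This proves (11).

*Step 2: covering most residues.* We use an integer $m$ with
$$K^{-1}e^{(1-\varepsilon)n\mathcal E}\le m\le e^{(1-\varepsilon)n\mathcal E}.$$
Each label receives an integer $\xi\in\{0,\dots,m-1\}$. Its representation point is $\eta\xi/m$ if it is low and $1-\eta\xi/m$ if it is high. The *residue* of a tuple is the corresponding signed sum of the $\xi$'s modulo $m$.

If $\alpha>0$, take any such $m$ and choose all the $\xi$'s independently and uniformly.

If $\alpha=0$, then $\Psi(\rho,0)\ge\mathcal E$ implies that every $j_i<K$ and that $\prod_i(K-j_i)\ge e^{n\mathcal E-O(1)}$. We can thus take $m=\prod_{i\le n_0}(K-j_i)$ for some $n_0\le n$. Give the low labels of the first $n_0$ agents the place values of mixed-radix digits, so that their sums represent each of $0,\dots,m-1$ once. Give one low label of every other main agent the value $0$. Choose the remaining $\xi$'s independently and uniformly.

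In both cases, two distinct tuples have equal residues with probability at most $1/m$. Indeed, if a random $\xi$ occurs in only one of them, their difference is uniform. Otherwise they differ only in mixed-radix digits, and their residues differ.

The expected number of ordered pairs in $\Omega_x$ with equal residues is therefore at most $|\Omega_x|+|\Omega_x|^2/m$. By the Cauchy–Schwarz and Jensen inequalities, the expected number of residues attained is at least $m/(1+m/|\Omega_x|)$. So the fraction $\nu_x$ of residues missed has mean at most $m/|\Omega_x|$, which tends to zero by (11). Fix the $\xi$'s so that $\sum_{x\in\mathcal X}\nu_x\le\frac12$.

*Step 3: covering all residues.* Add an agent with codebook $\{0,\eta\xi/m\}$. This replaces a set $U$ of missed residues by $U\cap(U+\xi)$. For uniform $\xi$, the new missed fraction has mean $\nu_x^2$. Some $\xi$ therefore reduces $\sum_x\nu_x$ to at most its square.

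After $O(\log N)$ such agents, the sum is below $1/m$. No residue is then missed for any $x\in\mathcal X$.

*Step 4: correcting by multiples of $\eta$.* Give $1/\eta$ further agents the codebook $\{0,\eta\}$. Give the remaining $n'=\varepsilon N-O(\log N)$ agents the codebook $\{0,1\}$. Together these agents produce every multiple of $\eta$ in $[0,n']$.

Let $z\in[\alpha'N,\beta N]$ be a multiple of $\eta/m$, and choose $x\in\mathcal X$ within $\eta$ of $z/N$. A tuple in $\Omega_x$, together with the agents of Step 3, gives a sum $y$ such that $z-y$ is a multiple of $\eta$.

Each low point is within $\eta$ of $0$ and each high point is within $\eta$ of $1$, so $|y-nx|\le3\eta N$. It follows that
$$|z-y-\varepsilon z|\le4\eta N+O(1).$$
By (10), $z-y\in[0,n']$ for large $N$. Hence $z\in T$.

When $\alpha=0$, the multiples of $\eta/m$ in $[0,\alpha'N]$ also lie in $T$. They are obtained from the mixed-radix digits and the agents of Step 4, with all other agents reporting $0$.

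Thus $S$ contains every multiple of $\eta/(mN)$ in $[\alpha,\beta]$. Theorem 1(b) gives
$$D\le f_+c_N/m^2\le c_Ne^{-2(1-\varepsilon)^2N\mathcal E+O(1)}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

For example, two-level quantizers have exponent zero on $[0,1]$. On $[\frac14,\frac34]$, they match $(4/3^{3/4})^{N+o(N)}$ levels, a factor of about $1.75$ per agent.

## IV. Examples

### A. Quadratic Bayes Risk, OR Rule

Take unit costs and uniform $f$. Let the observations lie in $[0,1]$, with distribution functions $(y(2-y))^{1/N}$ under $h_0$ and $y^{2/N}$ under $h_1$. The likelihood ratio is increasing. Under the OR rule, a common threshold $y$ gives $P_E^{\rm I}=(1-y)^2$ and $P_E^{\rm II}=y^2$.

Hence $R(p)=p(1-p)$ for every $N$, and (7) holds with $\gamma=1$. The grid of Theorem 5(a) already matches $NG_N$ levels. For five agents, the comparison is as follows.

| $K$ | Levels matched in [1] | Levels matched by Theorem 5(a) |
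|---|---|---|
| 3 | 11 | 20 |
| 4 | 16 | 240 |
| 6 | 26 | 2025 |

### B. Gaussian Likelihoods

Let the agents observe the signal $0$ or $1$ in iid Gaussian noise of fixed variance $\sigma^2$. By [1, Thm. 3], the team acts as one agent whose noise is the $L$th largest of the $N$ noises. That noise has density
$$g(v)=e^{-\psi(v)}\propto\Phi(v/\sigma)^{N-L}\,\Phi(-v/\sigma)^{L-1}e^{-v^2/2\sigma^2},$$
where $\Phi$ is the standard normal distribution function. Since $0<-(\log\Phi)''<1$, we have $\sigma^{-2}\le\psi''\le N\sigma^{-2}$.

The derivative of the log-likelihood ratio $\zeta(y)=\psi(y)-\psi(y-1)$ obeys the same bounds. The optimal threshold $y=y(a)$ solves $\zeta(y)=\log\frac{ac_{10}}{(1-a)c_{01}}$. Differentiating $R'=c_{10}P_E^{\rm I}-c_{01}P_E^{\rm II}$ gives
$$\kappa_N(a)=\frac{c_{10}\,g(y)}{a(1-a)^2\zeta'(y)}=\frac{\sqrt{c_{10}c_{01}\,g(y)g(y-1)}}{(a(1-a))^{3/2}\zeta'(y)}. \tag{12}$$
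This is positive and continuous on $(0,1)$. Theorem 4 and (6) thus apply for every $N$ and $L$.

Convexity gives $\psi'(y-1)\le\zeta(y)\le\psi'(y)$. Hence $|\psi'|\le|\zeta|+\zeta'$, and so $|d\psi/d\zeta|\le1+\sigma^2|\zeta|$. Let $y_*$ be the zero of $\zeta$. On each closed interval in $(0,1)$, (12) now yields
$$c\,g(y_*)/N\le\kappa_N\le C\,g(y_*), \tag{13}$$
with positive constants independent of $N$ and $L$. Therefore Theorem 7 applies to *every* sequence of $L$-out-of-$N$ rules when $0<\alpha<\beta<1$.

Next let $f$ be uniform on $[0,1]$. For the OR rule, the mode of $g$ lies in $[y_*-1,y_*]$. It also lies below $v_N=\sigma\sqrt{2\log N}$, because $\psi'(v_N)>0$ for $N\ge2$. Thus $g(y_*)\ge g(v_N+1)=e^{-O(\sqrt{\log N})}$. Condition (8) holds, and $M_{\rm prob}=Q^{N/2}e^{o(N)}$.

For the MAJORITY rule with odd $N$ and uniform $f$, we have $y_*=\frac12$ and $g(y_*)=\tau^{N/2}e^{o(N)}$, where $\tau=4\Phi(\frac1{2\sigma})\Phi(-\frac1{2\sigma})$. Condition (8) fails, and we obtain only the bounds
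$$\tau^{N/4}Q^{N/2}e^{-o(N)}\le M_{\rm prob}\le Q^{N/2}e^{o(N)}. \tag{14}$$
For $\sigma=1$, the two bases differ by the factor $\tau^{1/4}\approx0.96$.

The lower bound in (14) follows from (6), (13), and Theorem 1(a). For the upper bound, the converse argument of Theorem 7 and (13) give $D\ge g(\frac12)Q^{-N}e^{-o(N)}$. Symmetry and log-concavity give $g(y)g(y-1)\le g(\frac12)^2$, so (12) implies $\kappa_N(a)\le Cg(\frac12)(a(1-a))^{-3/2}$. With the points $\sin^2\frac{\pi k}{2M+2}$, $1\le k\le M$, each of the $M+1$ resulting intervals contributes $O(g(\frac12)M^{-3})$ to (2). Hence $D_{\rm id}(M)=O(g(\frac12)M^{-2})$, which gives the upper bound.

## V. Minimax Bayes Risk Error Quantizers

We now replace (2) by $\max_p\min_{s\in S}d(p,s)$, and mark the corresponding quantities with the superscript $\max$.

**Theorem 8.** (a) If $\kappa$ is bounded and $N\ge2$, then $M_{\rm real}^{\max}(N,K)/K^N\to1$ as $K\to\infty$.

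(b) If $0<\kappa_-\le\kappa\le\kappa_+$ and $\gamma=\kappa_+/\kappa_-$, then for all $N\ge1$ and $K\ge2$,
$$\lfloor NG_N/\sqrt\gamma\rfloor\le M_{\rm prob}^{\max}(N,K)\le2\sqrt\gamma\,N(Q^{N/2}+1).$$

*Proof.* (a) Put $\Gamma'=\frac18(\int\sqrt\kappa)^2$. Apply the second bound of Theorem 1(a) to disjoint intervals $J_1,\dots,J_k$, and sum the resulting bounds on their point counts. This gives
$$(M+k)\sqrt{8D_{\rm id}^{\max}(M)}\ge\sum_j|J_j|\sqrt{\inf\nolimits_{J_j}\kappa}.$$
Hence $\liminf M^2D_{\rm id}^{\max}(M)\ge\Gamma'$.

Choose a positive continuous $w\ge\sqrt\kappa$ whose integral is arbitrarily close to $\int\sqrt\kappa$, and let $\lambda=w/\int w$. On a gap of length $\ell$, the error is at most $\ell^2/8$ times the maximum of $w^2$ on the gap.

Using the quantiles of $\lambda$ at levels $j/(M-1)$, $0\le j<M$, now shows that $D_{\rm id}^{\max}(M)\sim\Gamma'M^{-2}$. Using Theorem 3 shows that the team attains $(\Gamma'+o(1))K^{-2N}$. Since $|S|\le K^N$, the claim follows.

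(b) We have $\kappa_-/(8M^2)\le D_{\rm id}^{\max}(M)\le\kappa_+/(8M^2)$. The design of Theorem 5(a) has error at most $\kappa_+/(8N^2G_N^2)$. By Theorems 5(c) and 1(a), every design has error at least $\kappa_-/(32N^2(Q^{N/2}+1)^2)$. Comparing these bounds proves the claim. ∎

The minimax order is thus $NQ^{N/2}$, smaller by a factor $\sqrt N$ than the order for MBRE. For constant curvature and even $K$, the bounds become
$$N(K-1)(K/2)^{N-1}\le M_{\rm prob}^{\max}\le NK(K/2)^{N-1}+2N.$$

## VI. Conclusion

We have shown that the linear benefit of diversity found in [1] becomes exponential once cells may be disconnected. With unconstrained representation points, or with designed weights, a weighted average of the reports is asymptotically as effective as any decoder of the $K^N$ joint messages. With equal weights and probabilities as reports, each codebook must serve both ends of the unit interval. This lowers the growth per agent to $\lfloor K^2/4\rfloor^{1/2}$, and Theorem 7 gives the exact amount recovered for a narrower ensemble.

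The gain requires no additional communication, but it does require more intricate cells. The leading constant in (7) remains undetermined, as does the exact exponent in (14).
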